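# Approximating Compositional Kernels with a Bounded Multiplicative Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional kernels make Gaussian process (GP) models interpretable, but searching over them is expensive. Tong, Tran, Tran Bui and Choi's approach avoids the search by learning nonnegative weights over a pool of products of at most $\alpha$ base kernels. We determine what this cap on the multiplicative order costs. Inputs are one-dimensional, targets are unit-variance compositions of squared exponential and periodic kernels, and error is the largest entrywise error of the covariance matrix. In the worst case over targets and series lengths, the best achievable error is $(c_1+o(1))/\sqrt\alpha$, with an explicit constant $c_1\approx0.2185$. The lower bound allows any number of terms and any hyperparameters. At $\alpha=2$, the worst-case error exceeds $0.058$. We also determine how much a different periodic base kernel can help when error is measured over all lags. For nonnegative periodic kernels the best worst-case error is $(c_2+o(1))/\alpha$, with $c_2\approx0.1085$, and the raised cosine attains it.

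## Introduction

Automatic kernel composition has become a standard way to build GP models that people can read. The Automatic Statistician (Duvenaud et al. 2013; Lloyd et al. 2014) searches over sums and products of base kernels and describes each product in words. Its grammar allows products of any length.

Tong et al. (2021) replace the search with a fixed pool of products of at most $\alpha$ base kernels. A Horseshoe prior selects from the pool, and a sparse posterior, MultiSVGP, makes the method scale. Their time series experiments use $\alpha=2$ and 24 terms.

This approach could be improved with a better prior, a better posterior or more terms. Each of these still returns a nonnegative sum of short products. This paper asks how close such a sum can come to the kernels of the full grammar.

It is not clear that any bounded order suffices, since a target may multiply arbitrarily many unrelated periodic kernels. Nor is it clear that bounded order loses much, since the pool may be arbitrarily large and may use periods that do not occur in the target.

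This paper makes three contributions, for stationary unit-variance targets on the line and entrywise covariance error.

1. It constructs an order-$\alpha$ approximation with error at most $(c_1+o(1))/\sqrt\alpha$, whatever the size of the target.
2. It proves a lower bound with the same constant on sufficiently long series, and an explicit bound at order two.
3. It finds the optimal rate and constant, over all lags, when the periodic base kernel may be replaced by any nonnegative periodic kernels.

## Related work

Duvenaud et al. (2013) and Lloyd et al. (2014) develop the kernel grammar. Tong et al. (2021) prove an error bound for their approximate posterior given the kernel. They do not study which kernels their pool can approximate.

The closest work is that of Sun et al. (2018). They show that sum-product networks with complex exponential primitives approximate every stationary kernel uniformly. They also give a kernel that positive polynomials in a bounded number of cosine primitives cannot approximate. Their restriction is on the number of distinct primitives. Here that number is unlimited, and only the length of each product is restricted. We know of no earlier rate, upper or lower, for this problem.

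Spectral mixtures (Wilson and Adams 2013) and random Fourier features (Rahimi and Recht 2007) use cosines, which change sign. So does the centred periodic kernel of Lloyd et al. (2014). Cosines remove the need for long products, and our lower bounds do not apply to them. We study the positive periodic kernel used by Duvenaud et al. (2013) and Tong et al. (2021).

Shortening a single product of periodic kernels resembles sparsifying a Cayley graph (Khanna, Putterman, and Sudan 2024). There the number of factors grows with the size of the domain. Sums of products remove this dependence.

Several tools below are known. The Bessel expansion of the periodic kernel is used by Solin and Särkkä (2014). Lemma 3 is classical Bochner–Fejér averaging. The inequality $\mathbb ES^4\ge2(\mathbb ES^2)^2$ for nonnegative characteristic functions comes from the literature on positive definite densities (Dreier 1998); we prove the version that we need.

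## Background

This section reviews the kernel pool, its spectral representation and two moment inequalities.

### Kernel function pool

For $x,x'\in\mathbb R$ and lag $t=x-x'$, the base kernels are

$$\mathrm{SE}(t)=e^{-t^2/(2\ell^2)},\qquad \mathrm{PER}_{\kappa,\omega}(t)=e^{-\kappa(1-\cos\omega t)},\qquad \mathrm{LIN}(x,x')=(x-\ell)(x'-\ell).$$

The periodic kernel has period $2\pi/\omega$ and lengthscale $\kappa^{-1/2}$. We allow $\kappa=0$.

**Models.** Let $\mathcal K_\alpha$ be the set of finite sums $\sum_iw_i^2k_i$, where each $k_i$ is a product of at most $\alpha$ base kernels. Every factor has its own hyperparameters.

**Targets.** Let $\mathcal S$ be the set of kernels with $k(0)=1$ built from SE and PER by products and nonnegative sums.

**Error.** Define

$$d(k,\alpha)=\sup_{N\ge1}\ \inf_{\tilde k\in\mathcal K_\alpha}\ \max_{x,x'\in\{1,\dots,N\}}|k(x-x')-\tilde k(x,x')|,\qquad E(\alpha)=\sup_{k\in\mathcal S}d(k,\alpha).$$

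The approximation may depend on the series length $N$.

### Spectral representation

On integer lags, a stationary kernel is $k(t)=\int e^{i\omega t}\,d\mu_k(\omega)$ for a finite measure $\mu_k$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. If $k(0)=1$, this measure is the law of a random frequency. Multiplying kernels adds independent frequencies.

A continuous periodic kernel of unit variance has the form $\mathbb E\cos(S\omega t)$, with $S$ a symmetric integer variable. For $\mathrm{PER}_{\kappa,\omega}$, the variable $S$ is the difference of two independent Poisson variables of mean $\kappa/2$. We write $S\sim\mathrm{Sk}(\kappa)$. Its probabilities $\mathbb P(S=j)=e^{-\kappa}I_{|j|}(\kappa)$ decrease in $|j|$, and

$$\mathbb ES^2=\kappa,\quad \mathbb ES^4=\kappa+3\kappa^2,\quad \mathbb P(S\text{ odd})=\frac{1-e^{-2\kappa}}2,\quad \mathbb P(|S|=2)\ge\frac{\kappa^2e^{-\kappa}}4.\tag{1}$$

### Moment inequalities

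Bonami's inequality states that a polynomial $f$ of degree at most two in independent uniform signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. The Paley–Zygmund inequality states that any nonzero $f\in L^4$ satisfies

$$\mathbb P\left(|f|\ge\tfrac12\|f\|_2\right)\ge\frac9{16}\,\frac{(\mathbb Ef^2)^2}{\mathbb Ef^4}.$$

Both appear in O'Donnell (2014, Chapter 9).

## Kernel approximation with bounded order

This section presents the main result in two parts: (1) an order reduction and (2) a kernel on which it cannot be improved.

For $u,v>0$, put

$$Z(u,v)=\frac{e^u+1}u+\frac{e^v-1}v,\qquad c_1=\max_{0<u<v}\frac{\sqrt{2(v-u)}}{Z(u,v)},\qquad c_2=\max_{0<u<v}\frac{v-u}{2Z(u,v)}.$$

Both ratios vanish at the boundary and at infinity, so the maxima exist. Fix a maximiser $(u_*,v_*)$ for $c_1$ and set $\beta=\sqrt{(v_*-u_*)/2}$. Numerically, $(u_*,v_*)\approx(0.76,2.29)$, $c_1\approx0.2185$ and $c_2\approx0.1085$. The proofs do not use these numerical values.

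**Theorem 1.** *As $\alpha\to\infty$,*
$$E(\alpha)=\frac{c_1+o(1)}{\sqrt\alpha}.$$

The theorem follows from Proposition 1 and from Proposition 2 with $n=\alpha^2$.

### Order reduction with random periods

We first explain why a naive reduction fails, and then give the construction.

**Dropping factors.** Take a product of $n\gg\alpha$ periodic kernels with large $\kappa$ and rationally independent frequencies. By Kronecker's theorem, each factor is close to zero at some lag where all the others are close to one. A sum of subproducts of length $\alpha$ keeps almost all of its variance at one of these lags. Its error is therefore at least about $1/2$.

**Sampling from a root.** A product of periodic kernels has the form $e^{-\psi}$, and $e^{-\tau\psi}$ is again a kernel for every $\tau>0$. We draw frequencies $\Omega_j$ independently from the spectrum of $e^{-\tau\psi}$ and average the products $\prod_j\mathrm{PER}_{\kappa,\Omega_j}$.

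**Proposition 1.** *There is an absolute constant $C$ such that, for every $k\in\mathcal S$ and $\alpha\ge2$, some stationary $\tilde k\in\mathcal K_\alpha$ satisfies*
$$\sup_{t\in\mathbb R}|k(t)-\tilde k(t)|\le\frac{c_1}{\sqrt\alpha}+\frac C\alpha.$$

*Proof outline.* Matching the exponent requires $\alpha\kappa\tau\approx1$. Two biases remain, of orders $\kappa$ and $\tau$. We balance them and centre the error. The full proof is in Appendix A.

### A matching lower bound

Choose $\theta_1,\dots,\theta_n$ so that $2\pi,\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$. For example, the periods $2\pi/\theta_i$ can be square roots of distinct primes. The hard kernel is

$$k_n(t)=\prod_{i=1}^n\mathrm{PER}_{\beta/\sqrt n,\;\theta_i}(t).\tag{2}$$

**Proposition 2.** *As $\alpha\to\infty$, uniformly over $n\ge\alpha$,*
$$d(k_n,\alpha)\ge c_1\left(\frac1{\sqrt\alpha}-\frac1{\sqrt n}\right)-o\left(\frac1{\sqrt\alpha}\right).$$

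*Proof outline.* A frequency of $k_n$ is $\langle\xi,\theta\rangle$ with $\xi\in\mathbb Z^n$. Under the spectrum of $k_n$, the length of $\xi$ is nearly constant, and nearly all nonzero coordinates are $\pm1$.

A shorter product cannot reproduce both properties equally well. If its factors have small $\kappa$, few of them contribute to each frequency, so the length fluctuates. If they have large $\kappa$, second harmonics appear and create even coordinates. One bounded linear functional measures both defects, so averaging many products cannot cancel them. The full proof is in Appendix B.

**Discussion.** Proposition 2 shows that shortening products by even one percent can cost $\Omega(\alpha^{-1/2})$. It applies to every prior and inference method on the pool, because it concerns the set of possible outputs. By convexity, it also covers posterior averages of kernels.

The construction needs few terms to reach the optimal rate. On $N\ge2$ inputs, sample $O(\alpha\log N)$ terms of $\tilde k$ in proportion to their weights. Hoeffding's inequality and a union bound show that the error can be kept at $O(\alpha^{-1/2})$.

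## Kernel pools with other base kernels

The slow rate comes from the second harmonic of PER, which suggests changing the base kernel. Call a continuous stationary kernel of unit variance *admissible* if it is periodic and nonnegative, or if it tends to zero at infinity.

For a family $\mathcal B$ of admissible kernels, let

$$E_{\mathcal B}(\alpha)=\sup_{k\in\mathcal S}\ \inf_{\tilde k}\ \sup_{t\in\mathbb R}|k(t)-\tilde k(t)|.$$

Here $\tilde k$ ranges over finite nonnegative sums of products of at most $\alpha$ members of $\mathcal B$. One approximation must now serve all lags. Terms containing LIN are unbounded and cannot help.

**Proposition 3.** *Every admissible family satisfies $E_{\mathcal B}(\alpha)\ge(c_2-o(1))/\alpha$. The family consisting of SE and the raised cosines $(1+\cos\omega t)/2$ satisfies $E_{\mathcal B}(\alpha)\le c_2/\alpha+O(\alpha^{-2})$.*

*Proof outline.* The raised cosine has no second harmonic, so one of the two biases disappears. The other is forced by nonnegativity. The full proof is in Appendix C.

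Changing the periodic kernel thus lowers the order needed for error $\varepsilon$ from about $c_1^2/\varepsilon^2$ to about $c_2/\varepsilon$. No admissible family does asymptotically better.

## Evaluation at order two

The results above are asymptotic in $\alpha$. A separate argument covers the pool that Tong et al. (2021) use.

**Proposition 4.** $E(2)\ge(e^{-1}-4e^{-4})/5>0.058$.

*Proof outline.* A product of two factors depends on at most two directions of the $n$-dimensional space of phases. This limits how fast its Gaussian averages can decay, and those of $k_n$ decay faster. The full proof is in Appendix D.

## Conclusion

This paper finds the asymptotic worst-case cost of capping the multiplicative order, with exact constants for the standard periodic kernel and for its best nonnegative replacement. The results concern covariance error and do not give a lower bound on predictive risk. The proof shows that some finite series length exhibits the gap, but it does not bound that length, which may be very large. The dependence on a prescribed length $N$ remains open.

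## Appendix A. Proof for Proposition 1

**Lemma 1.** *Let $c>0$ and $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1+\gamma_2(v-u)\le cZ(u,v)$ for all $u,v>0$. Then some $\nu\in\mathbb R$ satisfies*
$$e^{-s}\left|c+(\nu+\vartheta\gamma_1)s+\gamma_2s^2\right|\le c\qquad\text{for all }s\ge0,\ \vartheta\in[0,1].$$

*Proof.* By hypothesis, we can choose $\nu$ with

$$\sup_{u>0}\left[-c\frac{e^u+1}u-\gamma_2u\right]\le\nu\le\inf_{v>0}\left[c\frac{e^v-1}v-\gamma_2v-\gamma_1\right].$$

For $s>0$, set $u=v=s$ and multiply by $s$. The case $s=0$ is immediate. ∎

**The constants.** The function $Z$ is convex, since $(e^u+1)/u=2/u+(e^u-1)/u$ and $(e^u-1)/u$ has nonnegative Taylor coefficients. The function $c_1Z-\sqrt{2(v-u)}$ attains its minimum, zero, at $(u_*,v_*)$. Its two terms therefore share a tangent plane there, and convexity gives

$$\beta+\frac{v-u}{2\beta}\le c_1Z(u,v)\qquad(u,v>0).$$

Take $\nu$ from Lemma 1 with $c=c_1$, $\gamma_1=\beta$ and $\gamma_2=1/(2\beta)$.

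**Reduction.** Each $k\in\mathcal S$ is a convex combination of terms $e^{-at^2}e^{-\psi(t)}$, with $a\ge0$ and $\psi(t)=\sum_i\kappa_i(1-\cos\omega_it)$. We keep one factor for $e^{-at^2}$ and approximate $e^{-\psi}$ with $M=\alpha-1$ factors. We may assume that $M$ is large, since $\tilde k=0$ handles bounded $\alpha$.

**Construction.** Set

$$h=M^{-1/2},\qquad\kappa=\beta h,\qquad\tau=(1-\nu h)h/\beta.$$

Let $\Omega_1,\dots,\Omega_M$ be independent copies of $\sum_iS_i\omega_i$, where the $S_i\sim\mathrm{Sk}(\tau\kappa_i)$ are independent. Their characteristic function is $e^{-\tau\psi}$. Define

$$\tilde k(t)=(1+c_1h)\,\mathbb E\prod_{j=1}^M\mathrm{PER}_{\kappa,\Omega_j}(t).$$

This is a countable nonnegative sum of products. Discarding terms of total weight at most $M^{-2}$ makes it finite, so it suffices to bound the error of the full sum.

**Error.** Fix $t$, and put $s=\psi(t)$ and $U=1-\cos\Omega_1t\in[0,2]$. Then $\mathbb EU=1-e^{-\tau s}$. Jensen's inequality and the chord bound on $[0,2]$ give

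$$e^{-\kappa\mathbb EU}\le\mathbb Ee^{-\kappa U}\le1-\frac{1-e^{-2\kappa}}2\,\mathbb EU\le e^{-\kappa(1-\kappa)\mathbb EU}.$$

Hence, for some $\vartheta\in[0,1]$,

$$\tilde k(t)=(1+c_1h)\exp\left\{-(1-\nu h)(1-\vartheta\beta h)\frac{1-e^{-\tau s}}\tau\right\}.\tag{3}$$

For $s\le3\log M$, the exponent equals

$$-s+h\left[(\nu+\vartheta\beta)s+\frac{s^2}{2\beta}\right]+O\big(h^2(1+s)^3\big).$$

Therefore

$$\tilde k(t)-e^{-s}=he^{-s}\left[c_1+(\nu+\vartheta\beta)s+\frac{s^2}{2\beta}\right]+O(h^2).$$

By Lemma 1, this is at most $c_1h+O(h^2)$ in absolute value.

For $s>3\log M$, both kernels are $O(M^{-3})$, because (3) decreases in $s$ for each $\vartheta$. All constants are absolute, and $h=\alpha^{-1/2}+O(\alpha^{-3/2})$. ∎

## Appendix B. Proof for Proposition 2

In this appendix, stationary kernels are restricted to integer lags, and $\|f\|=\sup_{t\in\mathbb Z}|f(t)|$.

### From finite series to all lags

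Let $\mathcal C$ be the closure of the SE and PER kernels in the compact metrizable space $[0,1]^{\mathbb Z}$.

**Lemma 2.**

*(a) Each $b\in\mathcal C$ is a PER kernel, or tends to zero at infinity, or is the indicator of $q\mathbb Z$ for some $q\ge2$.*

*(b) If $k\in\mathcal S$ and $d(k,\alpha)<\varepsilon$, there is a finite measure $\Pi$ on $\mathcal C^\alpha$ such that $\bar k=\int b_1\cdots b_\alpha\,d\Pi$ satisfies $\|\bar k-k\|\le\varepsilon$.*

*Proof.* (a) Limits of SE kernels have the form $\rho^{t^2}$ with $\rho\in[0,1]$. Limits of PER kernels with bounded $\kappa$ are PER kernels.

It remains to treat $b=\lim_r\mathrm{PER}_{\kappa_r,\omega_r}$ with $\kappa_r\to\infty$. The function $\sqrt{-\log b}$ is even and subadditive, because $|\sin|$ is. The support of $b$ is therefore a subgroup $q\mathbb Z$. If $q=0$, we are done. Otherwise $b(q)>0$ forces $q\omega_r\to0$ modulo $2\pi$, and so $b(qs)=b(q)^{s^2}$ for all integers $s$. This gives one of the three forms.

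(b) For each $N$, take an approximation with error below $\varepsilon$ on $\{1,\dots,N\}^2$. It has the form $\sum_ip_i(x)p_i(x')P_i(x-x')$. Here $p_i$ is a real polynomial of degree at most $\alpha$, and $P_i$ is a product of $\alpha$ members of $\mathcal C$.

For fixed $t\ge0$, uniformly over such polynomials,

$$\frac1N\sum_{x=1}^{N-t}p(x)p(x+t)=(1+o(1))\frac1N\sum_{x=1}^Np(x)^2.$$

Indeed, after rescaling $x$ by $N$, both quadratic forms converge to $\int_0^1p^2$, which is positive definite on a finite-dimensional space.

Let $\Pi_N$ give mass $N^{-1}\sum_xp_i(x)^2$ to the tuple of factors of $P_i$. Its total mass is at most $1+\varepsilon$. Averaging along the $t$-th diagonal gives

$$\limsup_{N\to\infty}\left|\int b_1(t)\cdots b_\alpha(t)\,d\Pi_N-k(t)\right|\le\varepsilon.$$

Take $\Pi$ to be a weak subsequential limit. ∎

Spectral measures depend weakly continuously on the kernel. Thus $\mu_{\bar k}$ is the $\Pi$-mixture of the spectral measures of the products.

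### A linear test

The map $\xi\mapsto\langle\xi,\theta\rangle$ identifies $\mathbb Z^n$ with a countable torsion-free subgroup $\Gamma\subset\mathbb T$. For a difference $f$ of stationary kernels, define the continuous function

$$f_\Gamma(x)=\sum_{\xi\in\mathbb Z^n}\mu_f(\{\langle\xi,\theta\rangle\})\,e^{i\langle\xi,x\rangle},\qquad x\in\mathbb T^n.$$

**Lemma 3.** *We have $\sup_x|f_\Gamma(x)|\le\|f\|$. If $f\ge0$, then $f_\Gamma\ge0$. If $f$ tends to zero at infinity, then $\mu_f$ has no atoms.*

*Proof.* By dominated convergence, the average of $f(t)e^{-i\omega t}$ over $|t|\le R$ tends to $\mu_f(\{\omega\})$. This proves the last claim.

Let $\rho$ be a nonnegative trigonometric polynomial on $\mathbb T^n$ with mean one. The averages of $f(t)\rho(t\theta)$ tend to the mean of $f_\Gamma\rho$, while those of $\rho(t\theta)$ tend to one. Taking Fejér kernels that concentrate at $x$ proves the first two claims. ∎

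Put $L=\beta\sqrt n$ and

$$\Lambda(\xi)=\frac{|\xi|^2}L,\qquad\Lambda^o(\xi)=\frac{\#\{i:\xi_i\text{ odd}\}}L.$$

Then $0\le\Lambda^o\le\Lambda$. Fix $0<u<v$ and put $A=(v-u)/2$. Define a function on $\mathbb T$ by

$$\Phi=\frac{e^{v(1-\Lambda^o)}-1}v-\frac{e^{u(1-\Lambda)}-1}u\quad\text{on }\Gamma,\qquad\Phi=\frac1u-\frac1v\quad\text{off }\Gamma.$$

The test is $T(f)=\int\Phi\,d\mu_f$.

**The test is bounded.** Let $X\sim\mathcal N(0,(2u/L)I_n)$. Let $Y\in\{0,\pi\}^n$ have independent coordinates, each equal to $\pi$ with probability $(1-e^{-v/L})/2$. Their Fourier coefficients are $e^{-u\Lambda}$ and $e^{-v\Lambda^o}$. Hence

$$T(f)=\left(\frac1u-\frac1v\right)f(0)+\frac{e^v}v\,\mathbb Ef_\Gamma(Y)-\frac{e^u}u\,\mathbb Ef_\Gamma(X),$$

and Lemma 3 gives

$$|T(f)|\le Z(u,v)\,\|f\|.\tag{4}$$

**The test is nonnegative.** On $\Gamma$,

$$\Phi=g(\Lambda)+\int_{\Lambda^o}^{\Lambda}e^{v(1-z)}\,dz,\qquad g(\lambda)=\int_0^{1-\lambda}(e^{vz}-e^{uz})\,dz.\tag{5}$$

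The function $g$ strictly decreases on $[0,1]$ and strictly increases on $[1,\infty)$. On $[0,\infty)$ it satisfies $g(\lambda)=A(\lambda-1)^2+O(|\lambda-1|^3)$. In particular, $\Phi\ge0$ on all of $\mathbb T$.

Write $\Delta=\Lambda-\Lambda^o$. For every $\rho\in(0,1)$ there is a constant $C_\rho$ with

$$\Phi\ge(1-\rho)\big[A(\Lambda-1)^2+\Delta\big]-C_\rho(\Lambda-1)^4.\tag{6}$$

Near $\Lambda=1$, this follows from (5). Elsewhere the right side is negative for large $C_\rho$, because $\Delta\le\Lambda$. Equation (5) also gives

$$\Phi\le A(\Lambda-1)^2+\Delta+C\big[|\Lambda-1|^3+\Delta|\Lambda-1|+\Delta^2\big].\tag{7}$$

None of these constants depends on $n$.

### The test on the target

**Lemma 4.** $T(k_n)\le(A/\beta+\beta)\,n^{-1/2}+O(n^{-3/4})$.

*Proof.* The spectrum of $k_n$ lies in $\Gamma$, and the coordinates $\xi_i$ are independent $\mathrm{Sk}(\delta)$ variables with $\delta=\beta/\sqrt n$. Since $L=n\delta$, equation (1) gives

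$$\mathbb E\Lambda=1,\qquad\operatorname{Var}\Lambda=\frac{1+2\delta}L,\qquad\mathbb E\Delta\le\delta.$$

Also $\mathbb E\xi_i^8=O(\delta)$. The variable $\xi_i^2-\mathbf 1\{\xi_i\text{ odd}\}$ vanishes when $|\xi_i|\le1$, so its second moment is $O(\delta^2)$. Independence then gives $\|\Lambda-1\|_4=O(n^{-1/4})$ and $\|\Delta\|_2=O(n^{-1/2})$. Take expectations in (7). ∎

### The test on short products

**Lemma 5.** *The following hold as $\alpha\to\infty$, uniformly in $n$, $\theta$ and the factors.*

*(a) Every product $P$ of at most $\alpha$ members of $\mathcal C$ satisfies $T(P)\ge(2\sqrt A-o(1))/\sqrt\alpha$.*

*(b) Every product $P$ of at most $\alpha$ admissible kernels satisfies $T(P)\ge(A-o(1))/\alpha$.*

*Proof.* It suffices to consider a sequence of instances with $\alpha\to\infty$ along which $T(P)=O(\alpha^{-1/2})$. Write $T(P)=\mathbb E\Phi(\sum_j\Omega_j)$, where the $\Omega_j$ are the independent frequencies of the factors.

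We will condition twice, each time on an intersection of symmetric events that each involve one factor. This preserves independence and symmetry. Each intersection has probability tending to one. Since $\Phi\ge0$, it is enough to bound the conditional expectation from below, and that expectation remains $O(\alpha^{-1/2})$.

**Step 1: frequencies outside $\Gamma$.** Let $\varepsilon=\mathbb P(\sum_j\Omega_j\notin\Gamma)$. Since $\Phi$ is a positive constant off $\Gamma$, we have $\varepsilon\to0$. Assume $\varepsilon<1/6$. Conditioning on the other summands shows that every partial sum lies in some coset of $\Gamma$ with probability at least $1-\varepsilon$.

This excludes decaying factors, whose spectra have no atoms. It also excludes indicators of $q\mathbb Z$ with $q\ge2$, whose spectra are uniform on $q$ points in distinct cosets. So $\Omega_j=S_j\omega_j$, where $S_j$ is a symmetric integer variable with nonnegative characteristic function.

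Write $\{s\in\mathbb Z:s\omega_j\in\Gamma\}=q_j\mathbb Z$ with $q_j\ge0$. Some class $r+q_j\mathbb Z$ contains $S_j$ with probability at least $1-\varepsilon$. By symmetry, $2r\in q_j\mathbb Z$. If $r\notin q_j\mathbb Z$, then $q_j>0$ and $r\equiv q_j/2$. This would give $\mathbb E\cos(2\pi S_j/q_j)<0$, which is impossible. Hence

$$e_j:=\mathbb P(\Omega_j\notin\Gamma)\le\varepsilon.$$

In fact $\sum_je_j\le2\varepsilon$. Otherwise, choose a set $J$ with $2\varepsilon<\sum_Je_j\le3\varepsilon$. The partial sum over $J$ lies outside $\Gamma$ whenever exactly one of its terms does. Its probability of lying outside $\Gamma$ is thus greater than $2\varepsilon(1-3\varepsilon)\ge\varepsilon$ and at most $3\varepsilon$. Then no coset has probability $1-\varepsilon$ or more, a contradiction.

In case (a), condition on $S_j=0$ for every $j$ with $q_j\ne1$. For such $j$ we have $\mathbb P(S_j\ne0)\le2e_j$. This is clear if $q_j=0$. If $q_j\ge2$, the map $s\mapsto s-\operatorname{sign}s$ sends nonzero multiples of $q_j$ injectively to nonmultiples of at least the same probability. The remaining variables keep their laws $\mathrm{Sk}(\kappa_j)$.

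In case (b), condition on $S_j\in q_j\mathbb Z$ for every $j$. Drop the factors with $q_j=0$, and replace each other pair $(S_j,\omega_j)$ by $(S_j/q_j,q_j\omega_j)$. Characteristic functions stay nonnegative, because

$$\mathbb E\big[e^{izS};\,S\in q\mathbb Z\big]=\frac1q\sum_{r=0}^{q-1}\mathbb Ee^{i(z+2\pi r/q)S}.$$

In both cases the total frequency is now $\langle\xi,\theta\rangle$, where $\xi=\sum_jS_jz_j$ for fixed vectors $z_j\in\mathbb Z^n$. Discard zero vectors, and put

$$a_j=|z_j|^2/L,\qquad W_j=a_jS_j^2,\qquad D=\sum_jW_j.$$

**Step 2: every summand is small.** Since $\mathbb Eg(\Lambda)\to0$, we have $\Lambda\to1$ in probability. Given the magnitudes $|S_j|$, the variable $\Lambda-1$ is a polynomial of degree at most two in uniform signs, with mean $D-1$. The two moment inequalities give

$$\mathbb P(|D-1|>2\rho)\le144\,\mathbb P(|\Lambda-1|>\rho)\qquad(\rho>0).$$

So $D\to1$ in probability. By independence,

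$$1+\sum_j\operatorname{Var}(e^{-W_j})\le\prod_j\frac{\mathbb Ee^{-2W_j}}{(\mathbb Ee^{-W_j})^2}=\frac{\mathbb Ee^{-2D}}{(\mathbb Ee^{-D})^2}\longrightarrow1.\tag{8}$$

We claim that $\min_j\mathbb Ee^{-W_j}\to1$. Note that $\mathbb Ee^{-W_j}\ge\mathbb Ee^{-D}\to e^{-1}$. If the claim failed, (8) would give a subsequence and indices $j$ with $W_j\to w\in(0,1]$ in probability. Then $\mathbb E\cos(\pi S_j\sqrt{a_j/w})\to-1$, contradicting nonnegativity.

By the claim, (8) and Chebyshev's inequality, $\sum_j\mathbb P(W_j>\eta)\to0$ for each fixed $\eta>0$. Choose $\eta=\eta_\alpha\to0$ slowly enough that this still holds and $\alpha^{-1/4}\le\eta\le1$.

Condition on $W_j\le\eta$ for all $j$. From now on, expectations refer to this conditional law. We still have $\Lambda\to1$ in probability.

**Step 3: the fourth moment is negligible.** Let $y_j=\mathbb EW_j$, let $c_{jl}$ be the cosine of the angle between $z_j$ and $z_l$, and put

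$$V=4\sum_{j<l}c_{jl}^2W_jW_l.$$

Given the magnitudes, the second moment of $\Lambda-1$ is $(D-1)^2+V$. Therefore

$$\sigma^2:=\mathbb E(\Lambda-1)^2=(\mathbb ED-1)^2+\sum_j\operatorname{Var}W_j+\mathbb EV.\tag{9}$$

Bonami's inequality gives $\mathbb E(\Lambda-1)^4\le162\,[\mathbb E(D-1)^4+\mathbb EV^2]$. Since the $W_j$ are independent and lie in $[0,\eta]$,

$$\mathbb E(D-\mathbb ED)^4\le3\sigma^4+\eta^2\sigma^2.$$

Now expand $V^2$. Disjoint pairs, identical pairs and pairs sharing one index contribute, respectively, at most the three terms in

$$\mathbb EV^2\le(\mathbb EV)^2+4\eta^2\,\mathbb EV+8\eta\,\mathbb ED\,\mathbb EV.$$

Using $|\mathbb ED-1|\le\sigma$ and $\eta\sigma\le\eta+\sigma^2$, we obtain

$$\mathbb E(\Lambda-1)^4\le C\sigma^2(\sigma^2+\eta).$$

If $\sigma$ stayed away from zero along a subsequence, the Paley–Zygmund inequality would contradict $\Lambda\to1$. Hence $\sigma\to0$, and

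$$\sum_jy_j\to1,\qquad\mathbb E(\Lambda-1)^4=o(1)\,\sigma^2.\tag{10}$$

**Step 4: a cost for each factor.** Let $r_j=\mathbb E[S_j^2-\mathbf 1\{S_j\text{ odd}\}]\ge0$. The number of odd coordinates is subadditive, so $\Lambda^o\le\sum_ja_j\mathbf 1\{S_j\text{ odd}\}$. Also $\mathbb E\Lambda=\sum_ja_j\mathbb ES_j^2$. Thus $\mathbb E\Delta\ge\sum_ja_jr_j$.

Combining this with (6), (9) and (10) gives

$$\mathbb E\Phi\ge(1-o(1))\sum_j\chi_j,\qquad\chi_j=A\operatorname{Var}W_j+a_jr_j.\tag{11}$$

In particular, $\sum_j\chi_j=O(\alpha^{-1/2})$.

**Step 5: proof of (a).** Fix $\rho\in(0,1)$ and write $s_j=\mathbb ES_j^2$, so that $y_j=a_js_j$. Conditioning on small values lowers the second moment, so $s_j\le\kappa_j$. If $\kappa_j\le\rho$, the inequality $S_j^4\ge S_j^2$ gives

$$\operatorname{Var}W_j\ge(1-\rho)a_j^2s_j.\tag{12}$$

We divide the factors into three kinds.

- **$\kappa_j>\rho$.** Under $\mathrm{Sk}(\kappa)$, the probability of $|S|\ge2$ is continuous and positive on $[\rho,\infty)$, and it tends to one as $\kappa\to\infty$. The conditioning changes it by $o(1)$. So $r_j$ is bounded below by a positive constant depending only on $\rho$. Since $s_j\le1+r_j$, we get $\chi_j\ge c_\rho y_j$ with $c_\rho>0$.

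- **$\kappa_j\le\rho$ and $a_j>\eta/4$.** By (12), $\chi_j\ge A(1-\rho)\alpha^{-1/4}y_j/4$.

- **$\kappa_j\le\rho$ and $a_j\le\eta/4$.** The values $S_j=\pm2$ survive the conditioning. By (1), $r_j\ge\kappa_j^2e^{-\kappa_j}\ge(1-\rho)s_j^2$. With (12), this gives
$$\chi_j\ge(1-\rho)\big(Aa_j^2s_j+a_js_j^2\big)\ge2(1-\rho)\sqrt A\,y_j^{3/2}.$$

Because $\sum_j\chi_j=O(\alpha^{-1/2})$, the $y_j$ of the first two kinds sum to $o(1)$. By (10), those of the third kind sum to $1-o(1)$. There are at most $\alpha$ of them, so convexity gives

$$\sum_j\chi_j\ge\big(2(1-\rho)\sqrt A-o(1)\big)\,\alpha^{-1/2}.$$

Since $\rho$ is arbitrary, (11) proves (a).

**Step 6: proof of (b).** After the conditioning, each $S_j$ has characteristic function at least $-o(1)$, uniformly in $j$ and in the argument. The identity

$$\cos\frac{\pi x}2=\frac{1-x^2}2\int_{-\pi/2}^{\pi/2}\cos z\,\cos(xz)\,dz$$

shows that $|\cos(\pi x/2)|\le|1-x^2|$. For $y_j>0$, apply this to $X_j=(W_jy_j/\mathbb EW_j^2)^{1/2}$, which is a multiple of $|S_j|$:

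$$\frac12-o(1)\le\mathbb E\cos^2\frac{\pi X_j}2\le\mathbb E(1-X_j^2)^2=1-\frac{y_j^2}{\mathbb EW_j^2}.$$

Hence $\operatorname{Var}W_j\ge(1-o(1))y_j^2$. By (10) and the Cauchy–Schwarz inequality, $\sum_jy_j^2\ge(1-o(1))/\alpha$. Now (11) proves (b). ∎

### Completing the proof

Take $(u,v)=(u_*,v_*)$ and write $Z=Z(u_*,v_*)$. Then $A=\beta^2$ and $2\beta/Z=c_1$. Let $\gamma_\alpha=(2\beta-o(1))/\sqrt\alpha$ be the bound in Lemma 5(a).

Suppose $d(k_n,\alpha)<\varepsilon$, and take $\bar k$ from Lemma 2. The total mass of $\Pi$ is $\bar k(0)\ge1-\varepsilon$. By (4) and Lemmas 4 and 5,

$$Z\varepsilon\ge T(\bar k)-T(k_n)\ge(1-\varepsilon)\gamma_\alpha-\frac{2\beta}{\sqrt n}-O(n^{-3/4}).$$

Solving for $\varepsilon$ and using $n\ge\alpha$ gives

$$\varepsilon\ge c_1\big(\alpha^{-1/2}-n^{-1/2}\big)-o(\alpha^{-1/2}).\qquad∎$$

## Appendix C. Proof for Proposition 3

**Lower bound.** Let $(u,v)$ be a maximiser for $c_2$, so that $A/Z(u,v)=c_2$. Take $n=\alpha^3$. Lemma 4 gives $T(k_n)=O(\alpha^{-3/2})$.

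If $\tilde k$ approximates $k_n$ within $\varepsilon$ at all lags, its weights sum to at least $1-\varepsilon$. By (4) and Lemma 5(b),

$$Z(u,v)\,\varepsilon\ge(1-\varepsilon)\frac{A-o(1)}\alpha-O(\alpha^{-3/2}).$$

Hence $\varepsilon\ge(c_2-o(1))/\alpha$.

**Upper bound.** By the definition of $c_2$, Lemma 1 applies with $c=c_2$, $\gamma_1=0$ and $\gamma_2=1/2$. Let $\nu$ be the resulting number.

Follow Appendix A with $M=\alpha-1$ and $\tau=2(1-\nu/M)/M$, using raised cosines. With $s=\psi(t)$,

$$\tilde k(t)=\left(1+\frac{c_2}M\right)\mathbb E\prod_{j=1}^M\frac{1+\cos\Omega_jt}2=\left(1+\frac{c_2}M\right)\left(\frac{1+e^{-\tau s}}2\right)^M.$$

The last power equals $e^{-M\tau s/2}\cosh^M(\tau s/2)$. For $s\le3\log M$, expanding it gives

$$\tilde k(t)-e^{-s}=\frac{e^{-s}}M\left(c_2+\nu s+\frac{s^2}2\right)+O(M^{-2}).$$

Lemma 1 bounds this by $c_2/M+O(M^{-2})$ in absolute value. For larger $s$, both kernels are $O(M^{-3})$ by monotonicity. Truncating to a finite sum costs at most $M^{-2}$. ∎

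## Appendix D. Proof for Proposition 4

Let $G\sim\mathcal N(0,I_n)$ and define

$$F_f(s)=\mathbb Ef_\Gamma\big(\sqrt{2s/L}\,G\big)=\int_\Gamma e^{-s\Lambda}\,d\mu_f.$$

By Lemma 3, $|F_f(s)|\le\|f\|$.

Let $P$ be a product of two members of $\mathcal C$. If either factor decays, then $P_\Gamma=0$. Otherwise, by Lemma 2(a), the spectrum of $P$ lies in a group generated by two elements. The intersection of that group with $\Gamma$ has rank at most two. In both cases $P_\Gamma$ is nonnegative and, as a function on $\mathbb R^n$, depends only on an orthogonal projection of dimension at most two.

In dimension at most two, the density of $\mathcal N(0,4\sigma^2I)$ is at least one quarter of the density of $\mathcal N(0,\sigma^2I)$ at every point. Therefore

$$F_P(1)-4F_P(4)\le0.$$

Suppose $d(k_n,2)<\varepsilon$. The same inequality holds for the mixture $\bar k$ of Lemma 2, so

$$5\varepsilon\ge F_{k_n}(1)-4F_{k_n}(4).$$

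The proof of Lemma 4 shows that $\Lambda\to1$ in probability under the spectrum of $k_n$. As $n\to\infty$, the right side therefore tends to $e^{-1}-4e^{-4}$. ∎
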